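# Correcting for publication bias under the Copas selection model: optimal rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Copas selection model, publication bias can be detected at the root-$n$ rate, yet the likelihood used to correct it is often almost flat. We determine how accurately the correction can be made. We assume that the parameters lie in a compact box, and that the study precisions are bounded and have a limiting distribution with infinite support. The answer depends on a convention that has no effect on the score for testing. If the reported variance is the sampling variance before selection, the minimax error for the overall effect is of order $n^{-1/3}$. If it is the sampling variance after selection, as in the work of Copas and Shi, the order is $n^{-5/18}$. Maximum likelihood attains both rates. More precisely, we find the optimal order of the expected length of a uniformly valid confidence interval at every value of the selection parameters, and show that a profile likelihood interval attains it. We also derive the non-normal limit of the maximum likelihood estimator along least favorable sequences.

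## 1 Introduction

A meta-analysis can only combine the studies that reach the literature. When publication depends on the findings, the pooled estimate is biased, and the analyst must first detect the bias and then remove it. The Copas selection model (Copas and Shi, 2000, 2001) addresses both tasks. Its parameters are an overall effect $\mu$, a heterogeneity variance $\tau^2$, a correlation $\rho$ between sampling error and publication, and two coefficients $(\gamma_0,\gamma_1)$ that determine the publication rate.

The likelihood of this model often has a plateau, so $(\gamma_0,\gamma_1)$ are usually varied in a sensitivity analysis. Ning et al. (2017) proposed an EM algorithm for estimating all five parameters. Li et al. (2022) proved identifiability when $\rho\ne0$. They also proved asymptotic normality at a fixed parameter with $\rho\neq0$, assuming a nonsingular information matrix. These pointwise results do not describe the accuracy available near $\rho=0$, where $(\gamma_0,\gamma_1)$ drop out of the model.

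Duan et al. (2020) treated this singularity for the detection problem by maximizing a score statistic over a box of values of $(\gamma_0,\gamma_1)$. They also made what they regarded as a slight change to the model. Like Ning et al., they equated the reported variance with the sampling variance before selection, whereas Copas and Shi had equated it with the variance after selection. The two versions have the same scores and Fisher information at $\rho=0$. This raises a question: *once bias has been detected, how accurately can it be removed, and does the change of convention matter?*

In this paper we answer the question for compact parameter boxes and for bounded precisions whose limiting distribution has infinite support. At every fixed parameter, $\mu$ can be estimated at rate $n^{-1/2}$. The minimax rate, however, is $n^{-1/3}$ in the version of Duan et al. and $n^{-5/18}$ in that of Copas and Shi. The slowest rates occur where bias is detected with probability tending to one. These results follow from a two-sided formula for the Hellinger distance between any two parameter values. Its proof uses a monotonicity property of the inverse Mills ratio that we have not seen elsewhere.

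Singular information in selection models was studied by Lee and Chesher (1986) and Rotnitzky et al. (2000). The closest minimax work is Song (2026), on regression slopes under weak Gaussian selection. There the unselected units are recorded, so the response probability identifies the selection equation. Here they are unseen, and uncertainty about $\gamma_0$ produces the exponent $5/18$. Gaps between pointwise and minimax rates are known for finite mixtures (Heinrich and Kahn, 2018), and Yang and Wu (2026) give general conditions for minimax rates near nonidentification. We use reparametrization near a singularity in the spirit of Han and McCloskey (2019), and moduli of continuity as in Donoho and Liu (1991) and Cai and Low (2004).

Section 2 presents the model and the results. Section 3 gives a numerical illustration, and Section 4 is a discussion. The proofs are in Appendices A–D.

## 2 Method

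### 2.1 Copas selection model

Study $i$ reports an estimate $Y_i$ and a standard error $s_i$, where

$$Y_i=\mu_i+\sigma_ie_i,\qquad \mu_i\sim N(\mu,\tau^2).$$

It is published if $\gamma_0+\gamma_1/s_i+\delta_i>0$. The pair $(e_i,\delta_i)$ is standard bivariate normal with correlation $\rho$ and is independent of $\mu_i$. We observe $n$ independent published studies and condition on their standard errors.

Let $x=1/s$, $W=Y/s$ and $u=\gamma_0+\gamma_1x$. Write $\lambda=\phi/\Phi$ for the inverse Mills ratio and $\lambda_j$ for its $j$th derivative. Recall that $-1<\lambda_1<0$ and $\lambda_2>0$ (Sampford, 1953). We index the two versions of the model by $k$:

$$
\begin{aligned}
k=2:&\quad \sigma^2=s^2 &&\text{(Duan et al.)},\\
k=3:&\quad \sigma^2=s^2/\{1+\rho^2\lambda_1(u)\}&&\text{(Copas and Shi)}.
\end{aligned}
$$

Put $\iota=k-2$ and $r=\rho\sigma/s$. For a published study, $W$ has cumulant generating function

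$$K(z)=\mu xz+\tfrac12(\tau^2x^2+\sigma^2/s^2)z^2+\log\Phi(u+rz)-\log\Phi(u).$$

Its cumulants are therefore

$$
\begin{aligned}
\kappa_1(x)&=\mu x+r\lambda(u),\\
\kappa_2(x)&=1+\tau^2x^2+(1-\iota)r^2\lambda_1(u),\\
\kappa_j(x)&=r^j\lambda_{j-1}(u),\qquad j\ge3.
\end{aligned}\tag{2.1}
$$

Thus $k$ is the order of the first cumulant, after the mean, that is affected by selection.

We assume the following throughout.

**(A1)** The precisions satisfy $0<x_i\le x_+<\infty$. Their empirical distribution converges weakly to a distribution $Q$ with infinite support.

**(A2)** The parameter $\theta=(\mu,\tau^2,\rho,\gamma_0,\gamma_1)$ lies in
$$\Theta=[-M,M]\times[0,M]\times[-\bar\rho,\bar\rho]\times[a_-,a_+]\times[0,b_+],$$
where $M,b_+>0$, $0<\bar\rho<1$ and $a_-<a_+$.

For example, the last two factors may be the region $[-2,2]\times[0,2]$ used by Duan et al. Positive constants $c,C$ may depend on $\Theta$, the sequence of precisions and the confidence level, but not on $n$ or $\theta$. The symbol $\asymp$ denotes two-sided bounds with such constants. The threshold implicit in "for large $n$" is also independent of $\theta$.

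### 2.2 The plateau of the likelihood

Correction is hard for two reasons.

**(N1)** The part of $r\lambda(\gamma_0+\gamma_1x)$ that is linear in $x$ is confounded with $\mu x$.

**(N2)** A change in $\gamma_0$ can be offset by changes in $(\rho,\mu,\gamma_1)$ that nearly preserve the intercept, slope and curvature of $\kappa_1$.

We choose coordinates that separate these effects. Define

$$\omega=(\lambda_2/\lambda)^{1/2},\qquad p=\lambda\lambda_2/\lambda_1^2,\qquad h=\lambda_3\lambda^{1/2}/\lambda_2^{3/2},$$

and set

$$a=\gamma_0,\qquad \beta=\gamma_1\omega(a),\qquad A=\kappa_1(0),\qquad \nu=\kappa_1'(0).$$

Here $A=r_0\lambda(a)$, where $r_0=\rho\{1+\iota\rho^2\lambda_1(a)\}^{-1/2}$. Conversely, $\rho=r_0\{1-\iota r_0^2\lambda_1(a)\}^{-1/2}$, and differentiating (2.1) gives

$$\mu=\nu+A\beta\, q(A,a),\qquad q(A,a)=p(a)^{-1/2}+\iota\frac{A^2\omega(a)}{2\lambda(a)}.\tag{2.2}$$

Hence $\theta\mapsto(\nu,\tau^2,A,\beta,a)$ is bi-Lipschitz on $\Theta$, with $|A|\asymp|\rho|$ and $\beta\asymp\gamma_1$.

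**Lemma 1.** *On the whole real line,*
$$p'>0,\qquad h'<0,\qquad(\lambda_1/\lambda^2)'<0,\qquad(\lambda_2/\lambda^3)'>0.$$

The monotonicity of $p$ amounts to the known monotonicity of the coefficient of variation of a truncated normal distribution. The main assertion is the one about $h$. It implies that, for small $\rho$ and $\beta>0$, the cubic term of the mean curve determines $\gamma_0$ once $A$ and $\beta$ are given.

Let $f_\theta(w\mid x)$ be the density of $W$ for a published study, and put

$$H_n^2(\theta,\tilde\theta)=\frac1n\sum_{i=1}^n\int\left\{\sqrt{f_{\tilde\theta}(w\mid x_i)}-\sqrt{f_\theta(w\mid x_i)}\right\}^2dw.$$

For any quantity, $\Delta$ denotes its value at $\tilde\theta$ minus its value at $\theta$. Define

$$\xi=|\rho|^{k-1},\qquad \eta=|\rho|^{k-1}\{|\lambda_k(\gamma_0)|+|\rho|\},$$

$$D=|\Delta\nu|+|\Delta\tau^2|+|\Delta A|+|\rho|(\beta+\tilde\beta+\eta)|\Delta\beta|+|\rho|(\beta^3+\xi)|\Delta a|.\tag{2.3}$$

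**Proposition 1.** *Under (A1) and (A2), for large $n$, we have $H_n(\theta,\tilde\theta)\asymp D$ uniformly over $\theta,\tilde\theta\in\Theta$.*

This identifies the plateau. Suppose that $\rho$ and $\gamma_1$ are small, hold $(\nu,\tau^2,A,\beta)$ fixed, and move $\gamma_0$ across its entire range. The distribution changes by order $|\rho|(\gamma_1^3+\xi)$, while $\mu$ changes by order $|\rho|\gamma_1$.

### 2.3 Asymptotic results and a profile likelihood interval

Let $l_n(\theta)=\sum_i\log f_\theta(W_i\mid x_i)$, and fix $0<\alpha<1/2$. Consider the following procedure.

1. Let $\hat\theta$ be a measurable maximizer of $l_n$ over $\Theta$, and put $\Lambda_n(\theta)=l_n(\hat\theta)-l_n(\theta)$.
2. For each $\theta$, take the $1-\alpha$ quantile of $\Lambda_n(\theta)$ for data generated from $\theta$ at the observed precisions. Let $c_{n,\alpha}$ be the supremum of these quantiles over $\Theta$.
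3. Form $\mathcal C_n=\{\theta\in\Theta:\Lambda_n(\theta)\le c_{n,\alpha}\}$. Let $I_n$ be the smallest interval containing its values of $\mu$.

With $\varepsilon=n^{-1/2}$ and the convention $\varepsilon/0=\infty$, define

$$R_n(\theta)=\varepsilon+\min\left\{\sqrt{\varepsilon|\rho|},\ \frac{\varepsilon}{\gamma_1+\eta}\right\}+\gamma_1\min\left\{|\rho|,\ \frac{\varepsilon}{\gamma_1^3+\xi}\right\}.\tag{2.4}$$

The three terms represent ordinary sampling error, uncertainty about $\beta$, and uncertainty about $\gamma_0$.

**Theorem 1.** *Assume (A1) and (A2). For large $n$ we have $c_{n,\alpha}\le C$ and, for all $\theta\in\Theta$,*

$$E_\theta|\hat\mu-\mu|\le CR_n(\theta),\qquad P_\theta(\mu\in I_n)\ge1-\alpha,\qquad E_\theta|I_n|\le CR_n(\theta).$$

*The test that rejects when $\mathcal C_n$ contains no point with $\rho=0$ has level $\alpha$, and has power at least $1-C/(\sqrt n|\rho|)$.*

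The next theorem shows that this order of length cannot be improved, even by an interval designed for one particular $\theta$.

**Theorem 2.** *Assume (A1) and (A2). For large $n$ and every $\theta\in\Theta$ with $|\mu|\le M/2$, the following hold.*

*(i) Every interval $I$ that covers $\mu$ with probability at least $1-\alpha$ throughout $\Theta$ satisfies $E_\theta|I|\ge cR_n(\theta)$.*

*(ii) Every estimator $\bar\mu$ satisfies*
$$\sup_{\tilde\theta\in\Theta:\,H_n(\theta,\tilde\theta)\le n^{-1/2}}E_{\tilde\theta}|\bar\mu-\tilde\mu|\ge cR_n(\theta).$$

**Corollary 1.** *Under (A1) and (A2), for large $n$,*

$$\inf_{\bar\mu}\sup_{\theta\in\Theta}E_\theta|\bar\mu-\mu|\asymp n^{-(k+2)/(6k)}=\begin{cases}n^{-1/3},&k=2,\\ n^{-5/18},&k=3.\end{cases}$$

*The minimax expected length of uniformly valid confidence intervals has the same order. These orders are attained by $\hat\mu$ and $I_n$.*

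Formula (2.4) gives $R_n=O(n^{-1/2})$ at each fixed $\theta$, and also whenever $\rho=O(n^{-1/2})$. A least favorable sequence has

$$(|\rho|,\gamma_1)\asymp(n^{-1/4},n^{-1/12})\ \text{ if }k=2,\qquad(|\rho|,\gamma_1)\asymp(n^{-1/6},n^{-1/9})\ \text{ if }k=3.$$

Along these sequences the test in Theorem 1 has power tending to one.

We can describe the estimator along these sequences exactly. Let $v(x)=1+\tau^2x^2$, and define positive numbers $J_1,J_2$ by

$$J_1^2=\min_{\deg P\le2}\int\frac{\{x^3-P(x)\}^2}{36v}\,dQ,\qquad
J_2^2=\begin{cases}\displaystyle\min_{b\in\mathbb R}\int\frac{(1-bx^2)^2}{2v^2}\,dQ,&k=2,\\[2mm] \displaystyle\int\frac{dQ}{6v^3},&k=3.\end{cases}$$

**Theorem 3.** *Assume (A1) and (A2). Fix $|\mu|<M$, $0<\tau^2<M$ and $\gamma_0=a_0$. Let*
$$A=A_*n^{-1/(2k)},\qquad\beta=\beta_*n^{-(k-1)/(6k)},$$
*where $A_*\ne0$ and $\beta_*>0$. Define the plane curve*
$$\Gamma(a)=\left(J_1A_*\beta_*^3h(a),\ J_2A_*^k\frac{\lambda_{k-1}(a)}{\lambda(a)^k}\right),\qquad a_-\le a\le a_+.$$
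*Let $Z$ be bivariate normal with mean $\Gamma(a_0)$ and identity covariance, and let $\hat a$ minimize $\|Z-\Gamma(a)\|$. Then*
$$\left(\hat\gamma_0,\ n^{(k+2)/(6k)}(\hat\mu-\mu)\right)\ \xrightarrow{d}\ \left(\hat a,\ A_*\beta_*\{p(\hat a)^{-1/2}-p(a_0)^{-1/2}\}\right).$$
*The law of $\hat a$ has atoms at both $a_-$ and $a_+$.*

## 3 Numerical illustration

Take $k=2$, $\tau=0$ and $\gamma_0=-2$. Compare a literature with $(\mu,\rho,\gamma_1)=(0.107,\,0.3,\,0.5)$ to one with $(\mu,\rho,\gamma_1)=(0,\,0.285,\,0)$. Evaluating (2.1) gives the following values.

| | $x=1$ | $x=2$ | $x=3$ | $x=4$ | $x=5$ | Second literature, any $x$ |
|---|---|---|---|---|---|---|
| $\kappa_1$ | 0.689 | 0.672 | 0.663 | 0.667 | 0.688 | 0.676 |
| $\kappa_2$ | 0.923 | 0.928 | 0.934 | 0.943 | 0.954 | 0.928 |
| $\kappa_3$ | 0.002 | 0.003 | 0.004 | 0.006 | 0.007 | 0.001 |

Suppose that these five precisions are equally frequent, and consider one-sided 5% tests with 80% power. Without bias, $\kappa_1$ would be proportional to $x$, and a normal approximation indicates that fewer than 100 studies reveal the departure. Between the two literatures, the squared noncentrality per study is only about $2.3\times10^{-4}$. Roughly 27,000 studies are therefore needed to decide whether the effect is $0.107$ or zero. These approximate figures are not used in the proofs.

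## 4 Discussion

The convention for the reported variance leaves the score for $\rho=0$ unchanged, but it changes the minimax exponent for correction. When $\sigma=s$, selection makes the published estimates underdispersed by an amount of order $\rho^2$, which carries information about $\gamma_0$. The convention of Copas and Shi absorbs this underdispersion into $s$. Beyond the mean curve, the leading information is then skewness, of order $|\rho|^3$.

Our results also bear on the interpretation of a test for bias. When $\rho$ is at or below the detection scale $n^{-1/2}$, an interval valid over the whole box still has root-$n$ length. Stronger selection can be easy to detect and yet permit only a much less accurate correction. In the setting of Theorem 3, even the limit law depends on the range allowed for $\gamma_0$.

Some restriction on $(\gamma_0,\gamma_1)$ is necessary. For $0\le b<\min(M,1/x_+)$, take $\mu=b$, $\rho=1/m$, $\gamma_0=-m$ and $\gamma_1=bm$. As $m\to\infty$, we have $\sigma/s\to1$, and $r\delta\to1-bx$ in probability given publication. The rest of $W$ is an independent normal variable, so the law of $W$ tends in total variation to $N(1,1+\tau^2x^2)$, whatever $b$ is. Thus no estimator is uniformly consistent over unrestricted selection parameters.

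We have not determined sharp minimax constants or treated unbounded precisions. The cut-off $c_{n,\alpha}$ can be approximated by parametric simulation, but we have not studied that approximation or its performance with few studies.

## Appendix A. Proof of Lemma 1

All functions here have argument $a$. Put $d=a+\lambda$. Then $d>0$ and $d'>0$ are the mean and variance of $N(a,1)$ truncated to $(0,\infty)$. From $\lambda_1=-\lambda d$ we obtain

$$\lambda_2=\lambda d^2p,\qquad d'=d^2(1-p),\qquad0<p<1.$$

Let $N=d\,p'$ and $z=d^{-2}$. We have both $d''=\lambda_2=(1-d')\,d\,p$ and $d''=2d^3(1-p)^2-d\,N$. Equating these, and then differentiating the result, gives

$$N+p=d^2(1-p)(2-p),\qquad N'/d=2p(1-p)-N-zN.\tag{A.1}$$

We claim that $G=N-p^2(1-p)$ is positive. By (A.1),

$$G'/d=2p(1-p)-N-(1-p)^2(1+3p)(2-p)\frac N{N+p}.$$

For fixed $p$, the right side decreases in $N$ on $N>-p$. Hence, wherever $G\le0$, it is at least its value at $N=p^2(1-p)$, namely

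$$\frac{p^3(1-p)(2-p)(4-3p)}{1+p-p^2}>0.$$

If $G(a_0)\le0$, it follows that $G$ is negative and strictly increasing on $(-\infty,a_0)$.

For $a<0$, the truncated variable multiplied by $|a|$ has density proportional to $e^{-y-y^2/(2a^2)}$ on $y>0$. As $a\to-\infty$, its moments tend to those of the standard exponential law. Thus $d\to0$ and $p\to0$, and (A.1) gives $G\to0$. This contradiction proves the claim. In particular $N>0$, so $p'>0$.

Next, $\lambda_3/\lambda_2=d(1-2p)+N/(d\,p)$ and $\omega=d\sqrt p$. Using (A.1),

$$h=\frac{\lambda_3}{\lambda_2\omega}=(2-2p-p^2)p^{-3/2}-zp^{-1/2}.$$

Since $d\,z'=-2(1-p)$ and $zp=(1-p)(2-p)-zN$,

$$2p^{5/2}d\,h'=N(-6+2p-p^2+zp)+4p^2(1-p)=-4G-pN-zN^2<0.$$

Finally, $\lambda_1/\lambda^2=-d/\lambda$ and $\lambda_2/\lambda^3=p(d/\lambda)^2$, where $(d/\lambda)'>0$. ∎

## Appendix B. Proof of Proposition 1

From now on write $t=\tau^2$. We replace $\rho$ by $A$ in $\xi,\eta,D$ and $R_n$, and $\gamma_1$ by $\beta$ in $R_n$. Each quantity changes by a bounded factor. In particular,

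$$|A|\xi=|A|^k,\qquad|A|\eta=|A|^k\{|\lambda_k(a)|+|A|\}.$$

Choose $A_0>0$ so small that $|A|\le A_0$ implies $|\rho|\le1/2$. Let $\mathcal B$ be a compact box in the new coordinates that contains all points of $\Theta$ with $|A|\le A_0$. We take its sides to be $[0,M]$ for $t$, $[-A_0,A_0]$ for $A$, $[a_-,a_+]$ for $a$, and of the form $[0,\beta_+]$ for $\beta$.

By compactness there is a bounded convex complex neighborhood $U$ of $[0,x_+]$ such that $\Phi(u)\ne0$ and $\operatorname{Re}\{1+\rho^2\lambda_1(u)\}>0$ for all $x\in\bar U$ and all parameters in $\Theta$ or $\mathcal B$. The cumulants are holomorphic in $x\in U$ and smooth in the parameters. We write $F(w)$ for any function of the form $C(1+|w|)^m$. All moments of $W$ are bounded uniformly in the parameters and in $x\in[0,x_+]$.

### B.1 Upper bound

We prove that

$$\sup_{x\in U}|\Delta\kappa_j(x)|\le C_jD,\qquad\sup_{0\le x\le x_+}|\Delta\log f(w\mid x)|\le D\,F(w).\tag{B.1}$$

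The bound $H_n\le CD$ then follows from $(\sqrt f-\sqrt g)^2\le\frac14(f+g)\log^2(f/g)$.

Let $\phi_{m,v}$ be the $N(m,v)$ density. With $m_0=\kappa_1-r\lambda(u)$ and $v_0=\kappa_2-r^2\lambda_1(u)$,

$$\log f=\log\phi_{m_0,v_0}(w)+\log\Phi\left(\frac{u+r(w-m_0)/v_0}{\sqrt{1-r^2/v_0}}\right)-\log\Phi(u).\tag{B.2}$$

Every derivative of $\lambda$ has polynomial growth, so every parameter derivative of (B.2) is bounded by some $F(w)$.

Suppose first that $\max(|A|,|\tilde A|)>A_0$. Then $|A|\ge A_0/2$ or $|\Delta A|\ge A_0/2$. In either case $D\asymp\|\Delta\theta\|$, and (B.1) follows from the mean value theorem.

It remains to work in $\mathcal B$. Call a function $g$ with bounded first derivatives *tame* if

$$|\partial_\beta g|\le C|A|(\beta+\eta),\qquad|\partial_ag|\le C|A|(\beta^3+\xi).$$

A tame function satisfies $|\Delta g|\le CD$. To see this, change $a$, then $\beta$, and then the other coordinates. The first change increases $|A|\eta$ by at most $C|A|\xi|\Delta a|\le CD$.

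We have $u=a+\beta x/\omega(a)$ and $r=r_0[1+\iota r_0^2\{\lambda_1(u)-\lambda_1(a)\}]^{-1/2}$. Consequently, with $\lambda_0=\lambda$,

$$r^j\lambda_{j-1}(u)=\frac{A^j}{\lambda(a)^j}\lambda_{j-1}\left(a+\frac{\beta x}{\omega(a)}\right)+\iota A^{j+2}T_j(A,a,\beta x),\tag{B.3}$$

where $T_j$ is smooth and $T_j(A,a,0)=0$. Taylor's formula gives

$$\kappa_1=A+\nu x+\tfrac12A\beta^2x^2+\tfrac16A\beta^3h(a)x^3+A\beta^4S+\iota A^3\beta^2S.\tag{B.4}$$

Here $S$ denotes a smooth function on $\mathcal B\times\bar U$ that may change at each occurrence. Each term in (B.4) is tame. So is $A^{k+1}S$, and hence so is $\kappa_j$ for $j>k$. By (B.3),

$$|\partial_a\kappa_k|\le C|A|^k,\qquad|\partial_\beta\kappa_k|\le C|A|^k\{|\lambda_k(a)|+\beta+A^2\},$$

so $\kappa_k$ is tame. When $k=3$, the remaining cumulant $\kappa_2=1+tx^2$ is also tame. This proves the first part of (B.1).

For the second part, regard (B.2) as a function of four free arguments $(\kappa_1,\kappa_2,r,u)$. Moving $r$ towards zero increases $v_0-r^2$, so the polynomial bounds on derivatives persist. The Laplace transform of $f$ is

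$$\exp\{\kappa_1z+\kappa_2z^2/2+r^3\lambda_2(u)z^3/6+O(r^4)\}.$$

The Gaussian factor in (B.2) permits differentiation under the integral. By uniqueness of Laplace transforms, at $r=0$ we have $\partial_rf=\partial_r^2f=0$ and $\partial_r^3f=-\lambda_2(u)\phi'''_{\kappa_1,\kappa_2}$. Thus

$$\log f=\log\phi_{\kappa_1,\kappa_2}(w)-\frac{\kappa_3}{6}\frac{\phi'''_{\kappa_1,\kappa_2}(w)}{\phi_{\kappa_1,\kappa_2}(w)}+r^4L.\tag{B.5}$$

By the integral form of the remainder, $L$ and its first parameter derivatives are bounded by $F(w)$. The increments of the first two terms are bounded by $DF(w)$, by the first part of (B.1). Since $r^4=A^4S$ and $4\ge k+1$, the last term is tame with $F(w)$ in place of $C$. This proves (B.1).

### B.2 Lower bound

If the lower bound fails, there are sample sizes $n\to\infty$ and pairs $\theta,\tilde\theta$ with $D>0$ and $H_n/D\to0$. Pass to a subsequence along which both parameters converge.

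By Cauchy–Schwarz, the increment of each moment at $x_i$ is at most a constant times the Hellinger distance at $x_i$. Hence $n^{-1}\sum_i|\Delta\kappa_j(x_i)|^2=o(D^2)$ for each $j$.

By (B.1) and Montel's theorem, the functions $\Delta\kappa_j/D$ form a normal family on $U$. Every limit vanishes on the support of $Q$. That support has an accumulation point in $U$, so every limit is identically zero. Therefore

$$\Delta\kappa_j=o(D)\quad\text{locally uniformly on }U,\text{ with all derivatives in }x.\tag{B.6}$$

**Case 1: at least one limit has $\rho\ne0$.** The two limits have the same cumulants at every $x\in[0,x_+]$. They therefore have the same real analytic function $K'''(z)=r^3\lambda_2(u+rz)$.

The integral of this function is $r|r|\int\lambda_2$, which determines $r$. The function then determines $u$, because the positive integrable function $\lambda_2$ has no period. These values determine $(\gamma_0,\gamma_1,\rho)$, and (2.1) then determines $(\mu,t)$. So the two limits coincide.

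Now $D\asymp\|\Delta\theta\|$, and we may assume that $\Delta\theta/\|\Delta\theta\|$ converges to a unit vector. Let a dot denote differentiation in this direction at the common limit. By (B.6), $\dot\kappa_j=0$ for all $j$. Analyticity in $z$ gives

$$3\dot r\lambda_2(u+rz)+r(\dot u+\dot rz)\lambda_3(u+rz)=0\qquad(z\in\mathbb R).$$

If $\dot r\ne0$, the choice $z=-\dot u/\dot r$ contradicts $\lambda_2>0$. Hence $\dot r=0$, and then $\dot u=0$, for all $x\in[0,x_+]$. It follows that $\dot\gamma_0=\dot\gamma_1=\dot\rho=0$, and (2.1) gives $\dot\mu=\dot t=0$. This is impossible for a unit vector.

**Case 2: $A,\tilde A\to0$.** Let $S$ now denote smooth functions of $(A,a)$ alone. By (2.1) and (B.3),

$$
\begin{gathered}
\kappa_1''(0)=A\beta^2(1+\iota A^2S),\qquad\kappa_1'''(0)=A\beta^3(h+\iota A^2S),\\
\kappa_2''(0)=2t+(1-\iota)A^2\beta^2S,\qquad\kappa_k(0)=1-\iota+A^k\lambda_{k-1}/\lambda^k,\\
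\kappa_j'(0)=A^j\beta\{\lambda_j/(\lambda^j\omega)+\iota A^2S\},\qquad j=k,\,k+1.
\end{gathered}
$$

By (B.6), each of these has increment $o(D)$, as do $A$ and $\nu$. We may therefore replace $\tilde A$ by $A$ in each of them at a cost of $o(D)$. We then use them in turn.

1. From $\kappa_k(0)$ and Lemma 1, $A^k\Delta a=o(D)$. In any term containing the factor $A^k$, we may now also replace $\tilde a$ by $a$.
2. From $\kappa_1''(0)$, $A\Delta(\beta^2)=o(D)$.
3. We have $\Delta(\beta^3)=O(|\Delta(\beta^2)|)$. Hence $\kappa_1'''(0)$ gives $A\beta^3\Delta h=o(D)$, and Lemma 1 gives $A\beta^3\Delta a=o(D)$.
4. From $\kappa_2''(0)$, $\Delta t=o(D)$.
5. The absolute increments of $\kappa_k'(0)$ and $\kappa_{k+1}'(0)$ sum to at least
$$|A|^k|\Delta\beta|\{c|\lambda_k|+c|A||\lambda_{k+1}|-CA^2\}-o(D).$$
The functions $\lambda_k$ and $\lambda_{k+1}$ have no common zero. For $k=2$ this follows from $\lambda_2>0$, and for $k=3$ from $h'<0$. The expression in braces is thus eventually at least $c(|\lambda_k|+|A|)$, so $A\eta\Delta\beta=o(D)$.

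Every term of $D$ is now $o(D)$, a contradiction. ∎

## Appendix C. Proofs of Theorems 1 and 2 and Corollary 1

### C.1 The largest value of $R_n$

We bound each minimum in (2.4) by a weighted geometric mean. For $k=2$ we have $\eta\ge c|A|$, so the second term is at most $C\varepsilon^{2/3}$. For $k=3$ we have $\eta\ge|A|^3$, so it is at most

$$(\varepsilon|A|)^{3/7}(\varepsilon/|A|^3)^{1/7}=\varepsilon^{4/7}\le\varepsilon^{5/9}.$$

The third term vanishes if $A\beta=0$. Otherwise it is at most

$$(\beta|A|)^{2(k-1)/(3k)}\left(\frac{\varepsilon}{\beta^2}\right)^{1/3}\left(\frac{\varepsilon\beta}{|A|^{k-1}}\right)^{2/(3k)}=\varepsilon^{(k+2)/(3k)}.$$

It equals half of this bound when $|A|^k=\varepsilon$ and $\beta^3=|A|^{k-1}$. Hence

$$\sup_\Theta R_n\asymp n^{-(k+2)/(6k)}.\tag{C.1}$$

Since $R_n$ does not involve $\mu$, Corollary 1 follows from (C.1) and Theorems 1 and 2.

### C.2 The modulus of continuity of $\mu$

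**Lemma 2.** *(a) For all $\theta,\tilde\theta\in\Theta$, we have $|\Delta\mu|\le CR_n(\theta)(1+\sqrt nD)$.*

*(b) Fix $\delta>0$. For large $n$ and every $\theta\in\Theta$ with $|\mu|\le M/2$, there is $\tilde\theta\in\Theta$ with $D\le\delta\varepsilon$ and $|\Delta\mu|\ge c_\delta R_n(\theta)$.*

*Proof.* (a) By (2.2),

$$|\Delta\mu|\le C\{|\Delta\nu|+|\Delta A|+|A||\Delta\beta|+|A|\beta|\Delta a|\}.$$

Because $|\Delta\beta|\le\beta+\tilde\beta$ and $|\Delta a|\le C$,

$$|A||\Delta\beta|\le\min\left\{\sqrt{D|A|},\frac D{\beta+\eta}\right\},\qquad|A||\Delta a|\le\min\left\{C|A|,\frac D{\beta^3+\xi}\right\}.$$

Substituting $D\le\varepsilon(1+\sqrt nD)$ proves (a).

(b) Choose $b_0>0$ so small that $|A|\le b_0$ and $0\le\beta\le2b_0$ imply $|\rho|\le\bar\rho$, $\gamma_1\le b_+$ and $\partial_aq\le-c$ for every $a\in[a_-,a_+]$. This is possible because $p'>0$. Put $\delta'=\min\{1,\delta/3,b_0,(a_+-a_-)/2\}$.

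We change one coordinate at a time. Increasing $\nu$ by $\delta'\varepsilon$ gives $D=|\Delta\mu|=\delta'\varepsilon$. This suffices if $|A|\le\varepsilon$, $|A|>b_0$ or $\beta>b_0$, since then $R_n\asymp\varepsilon$.

Otherwise consider two further changes. The first increases $\beta$ by

$$\delta'\min\left\{\sqrt{\varepsilon/|A|},\ \frac{\varepsilon}{|A|(\beta+\eta)}\right\}.$$

Then $D\le3\delta'\varepsilon$, and $|\Delta\mu|=q|A|\Delta\beta$ has the order of the second term of $R_n$. The second moves $a$ towards the farther end of its range by

$$\delta'\min\left\{1,\ \frac\varepsilon{|A|(\beta^3+\xi)}\right\}.$$

Then $D\le\delta'\varepsilon$, and $|\Delta\mu|\asymp|A|\beta|\Delta a|$ has the order of the third term.

Take whichever of the three changes moves $\mu$ most. By (C.1), $|\Delta\mu|\le M/2$ for large $n$, so $\tilde\theta\in\Theta$. ∎

### C.3 Proof of Theorem 1

Define

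$$\psi(\theta)=\left(\nu,\ t,\ A,\ A^ka,\ A\beta^2,\ A\beta^3a,\ A^k\lambda_k(a)\beta,\ A^{k+1}\beta\right)\in\mathbb R^8.$$

The increments of the last five coordinates have leading terms

$$A^k\Delta a,\quad A\Delta(\beta^2),\quad A\beta^3\Delta a,\quad A^k\lambda_k(a)\Delta\beta,\quad A^{k+1}\Delta\beta.$$

Each remainder is at most a constant times the sum of $|\Delta A|$ and the absolute values of the earlier leading terms. This triangular structure gives $\|\Delta\psi\|\asymp D$.

Fix the true $\theta$ and put $\zeta=\sqrt n\|\Delta\psi\|$. Let $X(\tilde\theta)=\Delta l_n-E_\theta\Delta l_n$, and symmetrize this sum with independent random signs. By (B.1), conditionally on the data, the symmetrized process is sub-Gaussian for the Euclidean distance between the vectors $\sqrt n\psi$, multiplied by $C\{n^{-1}\sum_iF(W_i)^2\}^{1/2}$. The symmetrization and entropy inequalities (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.5), applied to a subset of a ball in $\mathbb R^8$, give

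$$E_\theta\sup_{\zeta\le y}X(\tilde\theta)^2\le Cy^2\qquad(y>0).$$

Summing over dyadic ranges of $\zeta$ shows that $V=\sup_{\tilde\theta}|X(\tilde\theta)|/(1+\zeta)^{3/2}$ satisfies $E_\theta V^2\le C$.

Kullback–Leibler divergence dominates squared Hellinger distance. Proposition 1 therefore yields

$$l_n(\tilde\theta)-l_n(\theta)\le-c\zeta^2+V(1+\zeta)^{3/2}\qquad(\tilde\theta\in\Theta).\tag{C.2}$$

Maximizing over $\zeta$ gives $\Lambda_n(\theta)\le C(1+V^4)$. By Markov's inequality, $c_{n,\alpha}\le C$.

For $\tilde\theta\in\mathcal C_n$, the left side of (C.2) is at least $-c_{n,\alpha}$. Hence

$$\sup_{\mathcal C_n}\zeta\le C(1+V^2),\qquad E_\theta\sup_{\mathcal C_n}\zeta\le C.\tag{C.3}$$

Lemma 2(a) now gives $E_\theta\sup_{\mathcal C_n}|\Delta\mu|\le CR_n(\theta)$. This proves both risk bounds, since $\hat\theta\in\mathcal C_n$.

Coverage and the level of the test follow from $P_\theta(\theta\in\mathcal C_n)\ge1-\alpha$. If the test does not reject, then $\mathcal C_n$ contains a point with $\tilde A=0$, and so with $\zeta\ge\sqrt n|A|$. By (C.3), this has probability at most $C/(\sqrt n|\rho|)$. ∎

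### C.4 Proof of Theorem 2

Take $\tilde\theta$ from Lemma 2(b). The total variation distance between the two laws of the whole sample satisfies $\mathrm{TV}\le\sqrt nH_n\le C\delta$. Choose $\delta$ so that $C\delta\le(1-2\alpha)/2$.

Any uniformly valid interval then satisfies

$$P_\theta(\mu\in I,\ \tilde\mu\in I)\ge1-2\alpha-\mathrm{TV}\ge(1-2\alpha)/2.$$

On this event $|I|\ge|\Delta\mu|$, which proves (i). Part (ii) follows from the two-point inequality

$$E_\theta|\bar\mu-\mu|+E_{\tilde\theta}|\bar\mu-\tilde\mu|\ge|\Delta\mu|(1-\mathrm{TV}).\qquad∎$$

## Appendix D. Proof of Theorem 3

Parametrize $\tilde\theta$ by $\tilde a$ and

$$b=(b_0,b_1,b_2,b_3)=\sqrt n\left(\Delta A,\ \Delta\nu,\ \tfrac12\Delta(A\beta^2),\ \Delta t\right).$$

By (C.3), the value of $b$ at $\hat\theta$ is tight. We have $\sqrt nA^k=A_*^k$ and $\sqrt nA\beta^3=A_*\beta_*^3$. Thus, uniformly for bounded $b$ and $\tilde a\in[a_-,a_+]$, we have $\tilde A/A\to1$ and $\tilde\beta/\beta\to1$, and $\tilde\theta\in\Theta$ for large $n$.

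By (B.3) and (B.4), $\sqrt n\Delta\kappa_j\to m_j$ uniformly on these sets, where

$$
\begin{aligned}
m_1&=b_0+b_1x+b_2x^2+\tfrac16A_*\beta_*^3(\Delta h)x^3,\\
m_2&=b_3x^2+(1-\iota)A_*^2\Delta(\lambda_1/\lambda^2),\\
m_3&=\iota A_*^3\Delta(\lambda_2/\lambda^3).
\end{aligned}
$$

Also $r^4=o(\varepsilon)$. With $y=(w-\mu x)/\sqrt v$, expansion (B.5) gives

$$\sqrt n\,\Delta\log f=m_1\frac{y}{v^{1/2}}+m_2\frac{y^2-1}{2v}+m_3\frac{y^3-3y}{6v^{3/2}}+o(1)F(w).$$

The moments of $y$ tend to those of $N(0,1)$, uniformly in $x$. By orthogonality of the Hermite polynomials, the variance of $\Delta l_n$ tends to

$$\Sigma=\int\left(\frac{m_1^2}{v}+\frac{m_2^2}{2v^2}+\frac{m_3^2}{6v^3}\right)dQ,$$

and the covariances tend to the associated bilinear form.

For $B=\Delta\log f$ we have $E_\theta e^B=1$, and (B.1) gives $E_\theta\{|B|^3(1+e^B)\}=O(n^{-3/2})$. Taylor's formula yields $E_\theta B=-\frac12E_\theta B^2+O(n^{-3/2})$. Hence $E_\theta\Delta l_n\to-\Sigma/2$ uniformly on bounded sets.

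Lyapunov's theorem gives finite-dimensional convergence of $\Delta l_n$ to the Gaussian process with this mean and covariance. Moreover, $\sqrt n\Delta\psi$ converges uniformly on bounded sets to an affine function of $(b,\tilde a)$. The sub-Gaussian bound in C.3 therefore gives asymptotic equicontinuity (van der Vaart and Wellner, 1996, Corollary 2.2.8).

The limit process is a strictly concave quadratic in $b$. Maximizing over $b$ projects $1,x,x^2$ out of the mean component and $x^2$ out of the variance component. Up to a term free of $\tilde a$, what remains is

$$-\tfrac12\|Z-\Gamma(\tilde a)\|^2.$$

By Lemma 1, $\Gamma$ is injective. Almost every point of the plane has a unique nearest point in a given compact set, so the maximizer is almost surely unique. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives $\hat\gamma_0\xrightarrow{d}\hat a$. By (2.2),

$$\hat\mu-\mu=A\beta\{p(\hat\gamma_0)^{-1/2}-p(a_0)^{-1/2}+o_P(1)\},$$

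which gives the joint limit.

Finally, both coordinates of $\Gamma$ are strictly monotone. Each endpoint is therefore the nearest point of the curve for all $Z$ in an open quadrant, and that quadrant has positive probability. ∎
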